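\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand*{\Dl}{\underline{D}}
\newcommand*{\Pm}{P_{\max}}
\newcommand*{\vl}{\underline{v}}
\newcommand*{\vh}{\overline{v}}
\newcommand*{\thh}{\overline{\theta}}
\newcommand*{\kh}{\overline{\kappa}}

\title{Survival of quality and market power\\ when many firms signal by price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms privately know their qualities, higher quality is costlier, and heterogeneous consumers, not all of whom buy, infer quality from price. For any number of firms and any distribution of quality, a D1 equilibrium exists, and in every D1 equilibrium the prices at which trade occurs reveal quality. The main result covers all such separating equilibria, symmetric or not, as the number of firms grows. Suppose that quality is continuously distributed on an interval, with a cdf that varies regularly at the bottom with index $\alpha$. If $\alpha\leq1$, then all trade collapses to the worst quality, however much consumers value quality. If $\alpha>1$, then there is a threshold equal to $\alpha/(\alpha-1)$ times the marginal cost of quality at the bottom. Buyers who value quality less than this get the worst product at cost. Buyers who value it more get better products, at markups that competition does not remove.
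\end{abstract}

A buyer who cannot inspect a product may take a high price as evidence of high quality. The inference can be correct when better products cost more to make, because a firm with a high cost loses less from the sales that a high price drives away. This paper asks whether such signalling keeps good products on the market when many firms compete, and whether it preserves market power. Both answers turn on how rare the very worst products are.

The market is the main model of \cite{heinsalu2019}, with any number of firms and any distribution of quality in place of two firms and two qualities. Qualities are independent and private, marginal cost increases in quality, and firms set prices simultaneously. Consumers see all prices. Those with a higher valuation are willing to pay a weakly larger premium per unit of quality, and those with the lowest valuation have nothing to gain from trade. In this market, an equilibrium satisfying the D1 criterion always exists. In every such equilibrium, the prices at which trade occurs reveal quality (Theorem~\ref{thm:exist}).

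The main result concerns large markets. Let quality be continuously distributed on all of $[0,1]$, with a cdf that varies regularly at zero with index $\alpha$, as $q^{\alpha}$ does. Let $\kappa>0$ be the marginal cost of improving the worst product, and define
\begin{align}
\label{threshold}
\theta^*:=\frac{\alpha}{\alpha-1}\,\kappa\quad\text{if }\alpha>1,\qquad\qquad\theta^*:=\infty\quad\text{if }\alpha\leq1.
\end{align}
Take any sequence of separating equilibria, possibly asymmetric, in which the number of firms goes to infinity. In the limit, buyers whose quality premium is below $\theta^*$ get the worst product at its cost. Buyers whose premium is above $\theta^*$ get a better product and pay strictly more than its cost (Theorem~\ref{thm:main}).

Thus if quality has a positive density at the bottom, then the market collapses, even when every buyer would prefer the best product at cost. If the worst products are rare enough that some consumers are above the threshold, then industry profit stays bounded away from zero, without capacity constraints or search costs. When there are buyers on both sides of the threshold, the Lerner index on the first unit of quality is exactly $1/\alpha$ (Theorem~\ref{thm:shape}). For example, if quality is the average of three independent uniform components, then $\alpha=3$, and the first unit of quality is marked up by half of its cost.

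The threshold has a simple source. Competition drives the price of the worst product to its cost. If price then rises at rate $s$ with quality, the markup on a small quality $q$ is about $(s-\kappa)q$. To deter imitation, a firm's demand must be roughly proportional to $q^{-s/(s-\kappa)}$. Total sales are finite, so firms near the bottom must be scarce enough to offset this, which requires $s/(s-\kappa)\leq\alpha$, or $s\geq\theta^*$. The harder part is to show that buyers above the threshold do not bunch at the bottom as well. This requires control of prices at qualities that shrink to zero with the number of firms, at rates that may differ between firms.

One consequence is that a minimum quality standard can backfire. Cutting off a thin lower tail of a distribution with positive density resets $\alpha$ to one. If quality survives without regulation, then every small enough standard lowers average quality and total surplus once there are sufficiently many firms (Corollary~\ref{cor:standard}).

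\textbf{Literature.}
The closest work has two qualities. \cite{janssen+roy2010} construct revealing equilibria of a Bertrand oligopoly with identical consumers, and find that the markup of a good firm may persist as the number of firms grows. \cite{janssen+roy2015} add disclosure, and \cite{daughety+reinganum2008} study horizontally differentiated firms. \cite{adriani+deidda2011} show that strong competition among sellers can drive out high quality. \cite{heinsalu2019} introduces the consumer heterogeneity used here and restricts the set of equilibria, but does not establish that a separating one exists when quality is costly. In the present model, finitely many qualities always lead to collapse and vanishing industry profit (Proposition~\ref{prop:atom}), so the threshold cannot be seen with two types.

That a higher price with lower sales can signal quality goes back at least to \cite{wilson1980}. The power law for sales is familiar from \cite{demarzo+duffie1999} and \cite{guerrieri+shimer2014}. There, sellers have limited quantities to sell, and the level of trade is anchored by the worst type. Here each firm can serve everyone, and the level is set by adding up sales over firms, which is how the tail of the prior enters. Tails of taste shocks govern markups with many firms in \cite{gabaix+2016}, through a different mechanism. In the bilateral trade of \cite{durvasula+roughgarden2026}, rare bad signals hurt worst-case gains from trade, whereas here rare bad products protect quality. Standards under adverse selection were studied by \cite{leland1979}.

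The proof of Theorem~\ref{thm:exist} adapts known tools: the least-cost separation of \cite{riley1979}, the argument against pooling in \cite{cho+sobel1990} and \cite{ramey1996}, and tie-breaking obtained as a limit, as in \cite{simon+zame1990}.

Section~\ref{sec:model} describes the market. Section~\ref{sec:results} gives two benchmarks, then proves existence and separation, and then turns to large markets.

\section{Model}
\label{sec:model}

There are $n\geq2$ firms. Each privately draws a quality, also called its type, independently from a cdf $F$ whose support $Q\subseteq[0,1]$ contains $0$. Type $q$ has constant marginal cost $c(q)$, where $c:[0,1]\to(0,\infty)$ is continuously differentiable and $c'>0$. Write $c_0:=c(0)$ and $\kappa:=c'(0)$.

A unit mass of consumers is indexed by $v\in[\vl,\vh]$, with a continuous and strictly increasing cdf $G$. Each buys at most one unit. Consumer $v$ gets $v+\theta(v)q-P$ from the \emph{offer} $(q,P)$ of quality $q$ at price $P$, and zero from not buying. The \emph{quality premium} $\theta$ is continuous, nondecreasing, and positive on $(\vl,\vh]$. Write $\thh:=\theta(\vh)$. Some but not all consumers gain from trade:
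\begin{align}
\label{uncovered}
\vl<c_0<\vh,\qquad \vl+\theta(\vl)q\leq c(q)\quad\text{for all }q\in[0,1].
\end{align}
The main model of \cite{heinsalu2019}, with $h(v)>v$ for $v>0$, is the case $n=2$, $Q=\{0,1\}$ and $\theta(v)=h(v)-v$.

Firms simultaneously choose prices in $[0,\Pm]$, where $\Pm>\max\{c(1),\vh+\thh\}$. A strategy of firm $i$ is a joint distribution $\lambda_i$ of its type and price, with type marginal $F$. Consumers share a belief $\mu_i(P)$ about firm $i$, which depends only on that firm's price and has mean $y_i(P)$. All beliefs and choice rules are Borel. Let $D_i(P)$ be the expected demand of firm $i$, and define
\[
U_i(q):=\sup_P\,(P-c(q))D_i(P),\qquad q\in[0,1].
\]
This function is Lipschitz and nonincreasing. It is nonnegative because $D_i(\Pm)=0$.

An \emph{equilibrium} has three properties. The belief $\mu_i$ is a conditional distribution of type given price under $\lambda_i$. Consumers choose optimally at every profile of prices, breaking ties in any way. Finally, $\lambda_i$-almost every $(q,P)$ satisfies $(P-c(q))D_i(P)=U_i(q)$. An equilibrium is \emph{symmetric} if all $\lambda_i$ are equal. It is \emph{separating} if, for each $i$, $y_i(P)=q$ for $\lambda_i$-almost every $(q,P)$ with $D_i(P)>0$.

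Consumers affect a firm only through its demand, so the D1 criterion of \cite{cho+kreps1987} is stated in terms of demand. It discards a type after a deviation if another type strictly gains at every demand at which the first weakly gains. Accordingly, call $q\in Q$ \emph{admissible} at $P$ for firm $i$ if there is $d\geq0$ with
\begin{align}
\label{admissible}
(P-c(q))d=U_i(q),\qquad (P-c(q'))d\leq U_i(q')\quad\text{for all }q'\in Q.
\end{align}
Admissible types exist at every $P>c_0$: let $d$ be the infimum of $U_i(q)/(P-c(q))$ over types with $c(q)<P$, and take a limit point of a minimising sequence. An equilibrium satisfies \emph{D1} if, at each price outside the support of a firm's price distribution, the belief is concentrated on admissible types whenever there are any.

Let $\rho_n$ be the expected measure of purchases $(v,q,P)$ in an equilibrium with $n$ firms. A \emph{limit outcome} is a weak limit of $\rho_n$ along a sequence of separating equilibria with $n\to\infty$. By compactness, every such sequence has a convergent subsequence. Industry profit and consumer surplus are integrals of continuous functions against $\rho_n$, so they converge with it.

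\section{Results}
\label{sec:results}

One inequality is used throughout. Let $W(v)$ be the equilibrium utility of consumer $v$ under her beliefs, which is random because it depends on the prices. With $v$ drawn from $G$, define
\[
\Dl(P):=\Pr\big(W(v)<v-P\big).
\]
This is the demand that an entrant of the worst quality could be sure of at price $P$. A firm that deviates to $P$ is believed to have quality at least zero. Its rivals and the outside option give a consumer no more than she would have obtained without the deviation. Therefore
\begin{align}
\label{entrant}
U_i(q)\geq(P-c(q))\Dl(P)\qquad\text{for all }i,\ q\text{ and }P.
\end{align}

\subsection{Benchmarks: complete information and finitely many qualities}

When quality is public, a large market is efficient and consumers receive all the surplus.

\begin{prop}
\label{prop:public}
Suppose that everyone observes the qualities before prices are set. Along any sequence of equilibria with $n\to\infty$, industry profit tends to zero and consumer surplus tends to the first best, $\int\max\{0,\max_{q\in Q}[v+\theta(v)q-c(q)]\}\,dG(v)$.
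\end{prop}
\begin{proof}
Fix $q\in Q$ and a small $\epsilon>0$. Let $P$ exceed by $\epsilon$ the highest cost of a quality within $\epsilon$ of $q$. Given the realised qualities, let $\eta$ be the expected mass of consumers whose utility is below $v+\theta(v)(q-\epsilon)-P$. Each firm with quality within $\epsilon$ of $q$ can earn $\epsilon\eta$ by charging $P$. The number of these firms tends to infinity in probability and industry profit is at most $\Pm$, so $\eta\to0$ in probability. Apply this to a finite $\epsilon$-net of $Q$ and let $\epsilon\to0$. The lower limit of consumer surplus is then at least the first best. Profit is nonnegative, and the sum of the two cannot exceed the first best.
\end{proof}

When quality is private and the worst type has positive probability, as it does whenever $Q$ is finite, profit also vanishes. However, only the worst quality is traded.

\begin{prop}
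\label{prop:atom}
If $F(0)>0$, then in every limit outcome the buyers are the consumers with $v\geq c_0$, and all of them get quality $0$ at price $c_0$.
\end{prop}
\begin{proof}
The expected profit of all firms of type $0$ is $F(0)\sum_iU_i(0)\leq\Pm$, so \eqref{entrant} gives $\Dl(P)\to0$ for each $P>c_0$. Hence consumers with $v>c_0$ buy with probability approaching one. By separation, sales of type $0$ at prices above $P$ are at most $\Dl(P)$. It follows that $\sum_iU_i(0)\to0$, and therefore industry profit vanishes. Type $0$ can imitate any type $q\geq\delta>0$, so the demand of such a type of firm $i$ is at most $U_i(0)/(c(\delta)-c_0)$. Sales of qualities above $\delta$ thus vanish too. In the limit all trade is at $(0,c_0)$, which consumers with $v<c_0$ reject.
\end{proof}

\subsection{Existence and separation}

The first lemma is the usual consequence of incentive compatibility.

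\begin{lemma}
\label{lem:monot}
Let $P$ be optimal for type $q$ of firm $i$, and $P'$ for type $q'>q$. Then $D_i(P)\geq D_i(P')$. If $D_i(P')>0$, then $P'\geq c(q')$ and $P'\geq P$.
\end{lemma}
\begin{proof}
Adding the two incentive constraints gives $(c(q')-c(q))(D_i(P)-D_i(P'))\geq0$. If $D_i(P')>0$, then $P'\geq c(q')$ because profit is nonnegative, and $P>P'$ would give type $q'$ a larger margin on at least as large a demand.
\end{proof}

Fix the distribution of the rivals' offers, as consumers perceive them. Let $D^-(P,y)$ and $D^+(P,y)$ be the expected masses of consumers for whom the offer $(y,P)$ is strictly and weakly best, respectively. Then $D^-(P,y_i(P))\leq D_i(P)\leq D^+(P,y_i(P))$. The function $D^-$ is nondecreasing in $y$ and, by Fatou's lemma, lower semicontinuous. The next lemma shows that a better belief is worth more than winning all ties.

\begin{lemma}
\label{lem:belief}
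If $y<y'$, then $D^-(P,y')\geq D^+(P,y)$. The inequality is strict if $P\geq c(y')$ and $D^+(P,y)>0$.
\end{lemma}
\begin{proof}
Fix the rivals' offers. Let $A$ be the closed set of consumers for whom $(y,P)$ is weakly best, and $B$ the relatively open set for whom $(y',P)$ is strictly best. Then $A\setminus\{\vl\}\subseteq B$, because $\theta(v)>0$ for $v>\vl$. If $P\geq c(y')$, then \eqref{uncovered} implies $\vl+\theta(\vl)y<P$, so $\vl\notin A$. If in addition $A$ is nonempty, then $B$ contains an interval just below $\min A$, which has positive mass. Now take expectations over the rivals' offers.
\end{proof}

\begin{thm}
\label{thm:exist}
For any $n\geq2$ and any $F$,
\begin{enumerate}[(a)]
\item every D1 equilibrium is separating, and
\item a symmetric D1 equilibrium exists.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix a firm and drop its index. By Lemma~\ref{lem:monot}, the sets of types for which different prices with positive demand are optimal are ordered. Only countably many of these sets contain two types. If separation fails, then the price distribution therefore has an atom $P_0$ at which $D(P_0)>0$ and the belief is nondegenerate. Let $\bar q$ be the highest type in the support of $\mu(P_0)$. Then $P_0$ is optimal for $\bar q$, so $P_0\geq c(\bar q)$, and $y(P_0)<\bar q$.

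No type $q<\bar q$ is admissible at a price $P>P_0$. Otherwise, for some $d$,
\[
(P-c(q))d\geq(P_0-c(q))D(P_0),\qquad(P-c(\bar q))d\leq(P_0-c(\bar q))D(P_0).
\]
Subtracting gives $d\geq D(P_0)$, which contradicts the second inequality.

Every interval $(P_0,P_0+\epsilon)$ contains a price at which the belief is concentrated on admissible types. This follows from Bayes' rule if the interval has positive probability, taking $d=D(P)$ in \eqref{admissible}, and from D1 otherwise. Along such prices decreasing to $P_0$, we have $y(P)\geq\bar q$, so Lemma~\ref{lem:belief} gives
\[
\liminf D(P)\geq D^-(P_0,\bar q)>D^+(P_0,y(P_0))\geq D(P_0).
\]
The types below $\bar q$ that charge $P_0$ have a positive margin, so they would deviate.

(b) \emph{Step 1: finite approximations.} For each integer $N$, choose finitely many types $0=q_0<q_1<\cdots$ that are $1/N$-dense in $Q$, and a distribution $F^N$ on them, with $F^N\to F$ weakly. Write $c_k:=c(q_k)$. Let a consumer who gets utility $u_j$ from the offer of firm $j$ buy from firm $i$ with probability $w(u_i)/(1+\sum_jw(u_j))$, where $w(u):=\max\{e^{Nu}-1,0\}$. If each rival's offer is drawn from $\lambda$, then the demand $D^N(P,y)$ for the offer $(y,P)$ is continuous in $(P,y,\lambda)$, nondecreasing in $y$, and zero at $\Pm$.

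Let $U^N_0$ be the maximum of $(P-c_0)D^N(P,0)$ on $[c_0,\Pm]$ and $B_0$ the set of maximisers. For $k\geq1$, define
\begin{align}
\label{recursion}
U^N_k:=\max_{P\in[c_k,\Pm]}(P-c_k)\min\left\{D^N(P,q_k),\frac{U^N_{k-1}}{P-c_{k-1}}\right\}.
\end{align}
Let $B_k$ consist of the prices $P\geq c_k$ with $(P-c_k)D^N(P,q_k)=U^N_k$ and $(P-c_{k-1})D^N(P,q_k)\leq U^N_{k-1}$. If $U^N_k=0$, then $\Pm\in B_k$. Otherwise every maximiser in \eqref{recursion} lies in $B_k$, because if the second term were the strictly smaller one, a slightly higher price would do better. Each $U^N_k$ is continuous in $\lambda$, so $B_k$ is a nonempty correspondence with a closed graph. The Kakutani--Fan--Glicksberg theorem yields $\lambda^N$ with type marginal $F^N$ under which each type $q_k$ charges prices in $B_k(\lambda^N)$.

For $P\in B_k$ and $d:=D^N(P,q_k)$, we claim that
\begin{align}
\label{globalIC}
(P-c_j)d\leq U^N_j\qquad\text{for all }j.
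\end{align}
For $j>k$, use induction on $j$. If $P\leq c_j$, there is nothing to prove. Otherwise both terms in the minimum that defines $U^N_j$ are at least $d$ at $P$. For $j<k$, use induction on $k$. Take $P'\in B_{k-1}$, with demand $d'$. The constraints between $k-1$ and $k$ give $d\leq d'$, so
\[
(P-c_j)d\leq(P'-c_{k-1})d'+(c_{k-1}-c_j)d'=(P'-c_j)d'\leq U^N_j.
\]
By \eqref{globalIC}, the values $U^N_k$ extend to bounded functions $U^N$ on $[0,1]$ with a common Lipschitz constant.

\emph{Step 2: the limit.} Pass to a subsequence along which $U^N\to U$ uniformly and the joint law of a consumer, the $n$ offers and her choice converges weakly. In the limit, the consumer and the offers are independent, and the offers have a common law $\lambda$ with type marginal $F$. The choice treats firms symmetrically and is almost surely optimal at the true qualities. Let $d(q,P)$ be the probability that a firm is chosen, conditional on its offer. Integrate \eqref{globalIC}, which is an equality for $j=k$, against nonnegative continuous functions of the offer and pass to the limit. This shows that $\lambda$-almost every $(q,P)$ satisfies \eqref{admissible} with $U_i=U$ and $d=d(q,P)$. It also satisfies $D^-(P,q)\leq d\leq D^+(P,q)$. Call such offers regular.

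Suppose that $(q,P)$ and $(q',P)$ are regular, with $q<q'$ and demands $d$ and $d'$. Lemma~\ref{lem:belief} gives $d'\geq d$. If $d'>0$, then $P\geq c(q')$, so \eqref{admissible} implies $d\geq d'$. The strict part of Lemma~\ref{lem:belief} then gives $d'>d$, a contradiction. Thus $d=d'=0$. Demand therefore depends only on price, and prices with positive demand reveal the type.

If offers with zero demand have positive probability, then with positive probability all firms make them and nobody buys. Almost all such offers are therefore no better than not buying, at their true quality and hence at their expected quality given price. Consequently, replacing true qualities by Bayesian beliefs changes neither the optimality of the limit choice nor $D^\pm$. Let consumers use the conditional law of that choice given $v$ and the prices, corrected on a null set to be optimal everywhere. There is a Borel set $\mathcal R$ of prices, of probability one and inside the support, each of which belongs to a regular offer and receives that offer's demand.

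\emph{Step 3: other prices.} At $P\notin\mathcal R$, let consumers believe the lowest admissible type, or type $0$ if there is none. The lowest admissible type is lower semicontinuous in $P>c_0$ and constant for $P\leq c_0$, so this belief is Borel. Let consumers break ties against prices outside $\mathcal R$. Demand at prices in $\mathcal R$ is unchanged.

No type gains from $P\leq c_0$, so fix $P>c_0$. Let $d^N$ be the minimum of $U^N_k/(P-c_k)$ over $k$ with $c_k<P$, and let $k$ be the smallest minimiser. Then $D^N(P,q_k)\leq d^N$. For $k=0$, this follows from the definition of $U^N_0$. For $k>0$, it follows from \eqref{recursion} and $U^N_{k-1}/(P-c_{k-1})>d^N$. Along a subsequence, $q_k\to y$ and $d^N\to d$. The pair $(y,d)$ satisfies \eqref{admissible}, and weak convergence gives $D^-(P,y)\leq d$. The lowest admissible type is at most $y$, so demand at $P\notin\mathcal R$ is at most $d$, and no type earns more than $U$ there. The types that make regular offers attain $U$ and are dense in $Q$. Thus $U$ is the firms' value function on $Q$, and the construction is a D1 equilibrium.
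\end{proof}

With two qualities, the symmetric equilibrium is fully revealing. The bad type earns a positive profit, either by imitating a good type that sells or, if the good type does not sell, by serving the market when all its rivals are good. All its prices thus have positive demand and reveal it. This settles the existence of separating equilibria in the model of \cite{heinsalu2019}, with $h(v)>v$ for $v>0$.

\subsection{Many firms and a continuum of qualities}
\label{sec:large}

Throughout this section, $F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$, and for some $\alpha\in[0,\infty)$,
\begin{align}
\label{rv}
\lim_{q\downarrow0}\frac{F(aq)}{F(q)}=a^{\alpha}\qquad\text{for all }a>0.
\end{align}
A standard consequence is that $\log F(q)/\log q\to\alpha$ as $q\downarrow0$ \citep{bingham+1987}. Also, $F(aq)/F(q)$ is bounded on $(0,1]$ for each $a$, where $F=1$ above $1$. The threshold $\theta^*$ is given by \eqref{threshold}.

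Fix a separating equilibrium for each $n$, usually leaving $n$ out of the notation. Profit $U_i$ is a convex function of cost, so all but countably many types have a unique optimal demand. It equals $x_i(q):=-U_i'(q)/c'(q)$, which is defined for every $q<1$ by using the right derivative. Let $p_i(q):=c(q)+U_i(q)/x_i(q)$ if $x_i(q)>0$, and $p_i(q):=\Pm$ otherwise. Call $(q,p_i(q))$ the offer of type $q$. Almost every type with positive demand charges $p_i(q)$ and is recognised. The other types are almost surely not chosen, so $W(v)$ is almost surely the larger of zero and the utility from the best of these offers.

By Lemma~\ref{lem:monot} and right continuity, $x_i$ is nonincreasing, $p_i$ is nondecreasing and at most $\Pm$, and
\begin{align}
\label{envelope}
U_i=(p_i-c)x_i,\qquad U_i(q)-U_i(q')=\int_q^{q'}c'(u)x_i(u)\,du.
\end{align}
Write $X_n:=\sum_ix_i$ and $V_n:=\sum_iU_i$. Expected sales $\int X_n\,dF$ are at most one, so
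\begin{align}
\label{total}
X_n(q)\leq1/F(q),\qquad V_n(q)\leq\Pm/F(q).
\end{align}

The next lemma says that consumers eventually do at least as well as by buying the worst product at cost, and that no firm with a given positive quality stays large.

\begin{lemma}
\label{lem:small}
As $n\to\infty$, $\Dl(P)\to0$ for each $P>c_0$, and $\max_ix_i(q)\to0$ for each $q\in(0,1)$.
\end{lemma}
\begin{proof}
Choose $q>0$ with $c(q)<P$. Summing \eqref{entrant} over firms and using \eqref{total} gives $n(P-c(q))\Dl(P)\leq\Pm/F(q)$, which proves the first claim.

Suppose that along a subsequence some firm has $x_i(q)\geq\eta>0$. By \eqref{envelope}, its types below $q/2$ have profit, and hence markup, at least $2\zeta:=\eta[c(q)-c(q/2)]$. Its types below $\epsilon:=\min\{q/2,\zeta/\thh\}$ then sell a mass of at least $\eta F(\epsilon)$ and leave their buyers at most $v-c_0-\zeta$. Thus $\Dl(c_0+\zeta/2)\geq\eta F(\epsilon)$, contradicting the first claim.
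\end{proof}

In the limit, consumers choose from a deterministic price schedule. If any positive quality is traded, then the schedule must be steep.

\begin{lemma}
\label{lem:schedule}
Let $\rho$ be a limit outcome.
\begin{enumerate}[(a)]
\item There is a convex function $p$ on $[0,1]$, with $p(0)=c_0$ and slopes in $[0,\thh]$, such that each $(v,q,P)$ in the support of $\rho$ has $P=p(q)$ and $q\in\arg\max_u[\theta(v)u-p(u)]$.
\item On $(0,1]$, the quality marginal of $\rho$ has a nonincreasing density $X$ with respect to $F$. Let $\hat q:=\sup\{q:X(q)>0\}$, or zero if $X$ vanishes. On $(0,\hat q)$, we have $p>c$, and $V:=(p-c)X$ is continuously differentiable with $V'=-c'V/(p-c)$. If $0<\hat q<1$, then $p(\hat q)=c(\hat q)$.
\item If $\hat q>0$, then $\alpha>1$ and $p'(0)\geq\max\{\theta^*,\theta(c_0)\}$.
\item The buyers are the consumers with $v\geq c_0$.
\end{enumerate}
\end{lemma}
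\begin{proof}
By Helly's theorem and \eqref{total}, pass to a subsequence along which $\rho_n\to\rho$, and $X_n\to X$ and $V_n\to V$ pointwise on $(0,1)$. By dominated convergence, the quality marginal of $\rho$ on $(0,1]$ is $X\,dF$. Lemma~\ref{lem:small} implies that all consumers with $v>c_0$ buy in the limit, and that $\theta(v)q-P\geq-c_0$ on the support of $\rho$. On this support also $c(q)\leq P\leq v+\theta(v)q$.

(a) Any two points $(v,q,P)$ and $(v',q',P')$ of the support satisfy
\begin{align}
\label{revealed}
\theta(v)q-P\geq\theta(v)q'-P'.
\end{align}
If $q'=0$, this follows from $P'\geq c_0$. If $q'>0$, then sales in any small neighbourhood of $(q',P')$ are bounded away from zero, while each offer there has demand at most $\max_ix_i(q'/2)\to0$. The expected number of offers in the neighbourhood thus tends to infinity. By independence, at least one is available with probability approaching one. If \eqref{revealed} failed, purchases near $(v,q,P)$ would therefore vanish.

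Define $p(u)$ as the maximum of $P+\theta(v)(u-q)$ over the support. By \eqref{revealed}, each point of the support has $P=p(q)$, with $\theta(v)$ a subgradient of $p$ at $q$. Clearly $p(0)\leq c_0$. Since $\rho\neq0$ and $X$ is nonincreasing, the support contains a point with $q=0$, so $p(0)\geq c_0$.

(b) The measure $V_n\,dF$ is the quality marginal of $(P-c(q))\,d\rho_n$. Hence $V=(p-c)X$ holds $F$-almost everywhere on $(0,1)$, and so on a dense set. By \eqref{envelope}, $V(q)-V(q')=\int_q^{q'}c'X$, so $V$ is continuous and is positive on $(0,\hat q)$. Taking one-sided limits gives $V(q)=(p(q)-c(q))X(q\pm)$. On $(0,\hat q)$, this shows that $p>c$ and $X$ is continuous, and the differential equation follows. If $0<\hat q<1$, then $V(\hat q)=0$, which the equation permits only if $p(\hat q)=c(\hat q)$.

(c) Let $s:=p'(0)$. By (b), $s\geq\kappa$. As $q\downarrow0$, we have $p(q)-c(q)=(s-\kappa+o(1))q$ and $c'(q)\to\kappa$. Integrating the equation for $V$ gives $\log V(q)/\log(1/q)\to\kappa/(s-\kappa)$, read as $\infty$ if $s=\kappa$. Since $X=V/(p-c)$ and $XF\leq1$,
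\[
\frac{s}{s-\kappa}\leq\liminf_{q\downarrow0}\frac{\log X(q)}{\log(1/q)}\leq\alpha.
\]
Thus $\alpha>1$ and $s\geq\theta^*$. Next take points of the support with $q\downarrow0$. Their premia tend to $s$, and the lower limit of their valuations is at least $c_0$. Hence $s\geq\theta(c_0)$.

(d) It remains to exclude $v<c_0$. If $\hat q=0$, then all trade is at $(0,c_0)$. If $\hat q>0$, then $\theta(v)\leq p'(0)$ by (c). In either case, such a consumer would get at most $v-c_0<0$ by buying.
\end{proof}

Lemma~\ref{lem:schedule} leaves open the possibility that every buyer ends up at quality zero. The following lemma excludes this for buyers above the threshold. If they bought near some small quality $r$, then prices above $r$ would have to rise steeply. Demand would then fall so slowly that most sales would take place far above $r$. The work lies in handling the few offers that escape this bound on prices.

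\begin{lemma}
\label{lem:nobunch}
If $t>\theta^*$, then $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\rho_n\big(\theta(v)\geq t,\ q\leq\delta\big)=0$.
\end{lemma}
\begin{proof}
We may assume $t\leq\thh$. Lowering $t$ strengthens the claim, so we may also assume $t\neq\theta(c_0)$. The condition $t>\theta^*$ means that $\alpha>1$ and $0<\kappa/(t-\kappa)<\alpha-1$. Choose $\delta_0\in(0,1)$ and $\ell>1$ such that
\[
\kh:=\max_{[0,\delta_0]}c'<t/\ell,\qquad\beta:=\frac{\kh}{t/\ell-\kh}<\alpha-1.
\]
These inequalities persist if $\delta_0$ or $\ell$ is reduced. Because $\beta+1<\alpha$, the integral $\omega(\delta):=\int_0^\delta q^{-\beta-1}dF(q)$ tends to zero with $\delta$. Below, $\delta<\delta_0$, and $C$ denotes constants that do not depend on $n$, $\delta$ or the firm.

\emph{Step 1: steep prices imply few sales near the bottom.} Suppose that for some $b_i\geq0$,
\begin{align}
\label{steep}
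p_i(q)-c(q)\geq(t/\ell-\kh)(q-b_i)\qquad\text{whenever }b_i<q\leq\delta_0\text{ and }x_i(q)>0.
\end{align}
By \eqref{envelope}, $-U_i'\leq\beta U_i/(q-b_i)$, so $(q-b_i)^\beta U_i(q)$ is nondecreasing on $(b_i,\delta_0]$. On this interval,
\begin{align}
\label{power}
U_i(q)\leq U_i(\delta_0)(q-b_i)^{-\beta},
\end{align}
and if also $q\geq\ell b_i$, then $x_i(q)\leq CU_i(\delta_0)q^{-\beta-1}$. If \eqref{steep} holds for every firm, then \eqref{total} gives
\begin{align}
\label{upper}
\sum_i\int_{\{\ell b_i\leq q\leq\delta\}}x_i\,dF\leq C\omega(\delta).
\end{align}

\emph{Step 2: the case $t<\theta(c_0)$.} A consumer who buys a quality below $\delta_0$ has $v\geq c_0-\thh\delta_0$. Reduce $\delta_0$ so that all such consumers have $\theta(v)>t$. For almost all $q'<q\leq\delta_0$ with $x_i(q)>0$, separation and Lemma~\ref{lem:monot} give $p_i(q)>p_i(q')$. If $p_i(q)-p_i(q')\leq t(q-q')$, then every buyer of the lower offer would strictly prefer the higher one. This would imply $x_i(q)\geq x_i(q')$, and type $q'$ would imitate $q$. Letting $q'\downarrow0$ therefore gives $p_i(q)\geq c_0+tq$, which extends to all $q\leq\delta_0$ by monotonicity of $p_i$. So \eqref{steep} holds with $b_i=0$, and \eqref{upper} proves the lemma in this case. From now on, $t>\theta(c_0)$.

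\emph{Step 3: a cutoff quality.} Fix $K\geq1$. For $r\in[0,\delta_0]$, define
\[
A_i(r):=\{q:tq-p_i(q)>tr-c(r)\},
\]
and let $e_i(r)$ be its probability under $F$. Types with zero demand are not in $A_i(r)$, because $t-\Pm<-c_0$. The function $tq-c(q)$ increases on $[0,\delta_0]$, so all types in $A_i(r)$ are above $r$. Any consumer with $\theta(v)\geq t$ strictly prefers their offers to every offer of quality at most $r$. She therefore buys a quality of at most $r$ with probability no greater than $\Pi(r):=\prod_i(1-e_i(r))$. This function is nondecreasing and right continuous.

If $\Pi(\delta)<e^{-K}$, then the mass in the lemma is at most $e^{-K}$. Consider the remaining $n$, and let $r\leq\delta$ be the smallest value with $\Pi(r)\geq e^{-K}$. Consumers with $\theta(v)\geq t$ buy a mass of at most $e^{-K}$ at qualities below $r$. Write $e_i:=e_i(r)$, so that $\sum_ie_i\leq K$ and $1-e_i\geq e^{-K}$. Call the offers of types in $A_i(r)$ \emph{exceptional}. All other offers satisfy
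\begin{align}
\label{ordinary}
p_i(q)\geq c(r)+t(q-r).
\end{align}

By \eqref{rv}, there is $\gamma\in(0,1)$ with $F(q/\ell)\leq(1-\gamma)F(q)$ for all $q\in(0,1]$. Define $z_i\in(0,1]$ by
\[
F(z_i)=\min\big\{1,\ \gamma^{-1}\max\{e_i,2K/n\}\big\}.
\]
Then $F(z_i)\geq1/n$ and $\sum_iF(z_i)\leq3K/\gamma$. At least half of the firms have $e_i\leq2K/n$ and so share the smallest value of $z_i$.

If $q>z_i$, then $[q/\ell,q]$ has probability greater than $e_i$, so it contains a type that satisfies \eqref{ordinary}. Monotonicity gives $p_i(q)\geq c(r)+t(q/\ell-r)$. Since $c(q)\leq c(r)+\kh(q-r)$ on $[r,\delta_0]$, inequality \eqref{steep} holds with
\[
b_i:=\max\{\Lambda r,z_i\},\qquad\text{where }\Lambda:=\frac{t-\kh}{t/\ell-\kh}>1.
\]

Let $I:=\{i:z_i>\Lambda r\}$. Every sale of a quality in $[r,\delta]$ falls into one of three groups. The first has $q\geq\ell b_i$ and is bounded by \eqref{upper}. The second has $q\in[r,\ell\Lambda r]$. By \eqref{total}, its mass is at most $F(\ell\Lambda r)/F(r)-1$, and it is zero if $r=0$. The third has $i\in I$ and $q\leq\ell z_i$. For any $\epsilon\in(0,1)$, its mass is at most
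\begin{align}
\label{third}
\sum_{i\in I}\big[F(\epsilon z_i)+x_i(\epsilon z_i)F(\ell z_i)\big]\leq\frac{3K}{\gamma}\left[\sup_{z\in(0,1]}\frac{F(\epsilon z)}{F(z)}+C\max_{i\in I}x_i(\epsilon z_i)\right].
\end{align}
The supremum tends to zero with $\epsilon$, by the choice of $\gamma$. Step 4 shows that the maximum tends to zero as $n\to\infty$, for each $\epsilon$. The third group therefore vanishes, and
\[
\limsup_{n}\rho_n\big(\theta(v)\geq t,\ q\leq\delta\big)\leq e^{-K}+C\omega(\delta)+\sup_{0<r\leq\delta}\frac{F(\ell\Lambda r)}{F(r)}-1.
\]
As $\delta\downarrow0$, the right side tends to $e^{-K}+(\ell\Lambda)^\alpha-1$. Letting $K\to\infty$ and $\ell\downarrow1$, so that $\Lambda\to1$, proves the lemma.

\emph{Step 4: no firm in $I$ is large at its own scale.} Suppose that along a subsequence some $i\in I$ has $x_i(\epsilon z)\geq\eta>0$, where $z:=z_i>r$. Lemma~\ref{lem:small} forces $z\to0$, and hence $e_i\to0$. At least half of the firms have $b_j\leq z$. By \eqref{total}, at most a quarter have $U_j(\delta_0)>4\Pm/(nF(\delta_0))$. So there is a set $J$ of at least $n/4$ firms for which \eqref{power} yields, uniformly,
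\begin{align}
\label{poor}
U_j(2z)\leq Cz^{-\beta}/n\leq Cz^{-\beta}F(z)=o(z).
\end{align}

The following observation is used twice. Fix $v_1\in(c_0,\vh)$ with $\theta(v_1)<t$, and let $P=c_0+O(z)$. If a consumer $v\leq v_1$ weakly prefers a nonexceptional offer of quality $q$ to $(0,P)$, then \eqref{ordinary} gives $(t-\theta(v_1))q\leq P-c(r)+tr$. Thus, for some constant $L$:
\begin{quote}
($*$) all consumers $v\leq v_1$ strictly prefer $(0,P)$ to every nonexceptional offer of quality above $Lz$.
\end{quote}

First, $nF(z)\to\infty$. Otherwise $nF(z)$ is bounded along a further subsequence. Apply ($*$) with $P:=c(2z)+z$. The probability that all offers are nonexceptional and have quality above $Lz$ is at least
\[
\prod_j\big(1-e_j-F(Lz)\big)\geq e^{-K}\big(1-e^KF(Lz)\big)^n,
\]
which is bounded away from zero. On this event, $W(v)<v-P$ for all $v\in(P,v_1]$. So $\Dl(P)$ is bounded away from zero. But \eqref{entrant} gives $U_j(2z)\geq z\Dl(P)$, contradicting \eqref{poor}.

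Second, $\Dl(c_0+\zeta z)\to0$ for every $\zeta>0$. Let $\sigma:=\min\{1,\zeta/(2\kh)\}$. By \eqref{total}, some $j\in J$ has $x_j(\sigma z)\leq4/(nF(\sigma z))\to0$. Then \eqref{envelope} and \eqref{poor} give
\[
U_j(\sigma z)\leq U_j(2z)+2\kh z\,x_j(\sigma z)=o(z).
\]
The claim follows, since $U_j(\sigma z)\geq\frac12\zeta z\,\Dl(c_0+\zeta z)$ by \eqref{entrant}.

Finally, return to firm $i$. By \eqref{envelope}, its types below $\epsilon z/2$ have markup at least $\eta[c(\epsilon z)-c(\epsilon z/2)]\geq2\zeta z$, for some constant $\zeta>0$. Put $P:=c_0+\zeta z$. The offers of its types close enough to zero are strictly worse than $(0,P)$ for every consumer, yet have demand at least $\eta$. So with probability at least $\eta$, over $v$ and the rivals' types, consumer $v$ has $v>P$ and strictly prefers $(0,P)$ to all the rivals' offers.

Choose $v_1$ as above with $G(v_1)-G(c_0)\leq\eta/2$. With probability at least $\eta/2$ over the rivals' types, some consumer $v\geq v_1$ has this strict preference. All consumers in $(P,v_1]$ then share it, because their premia are no larger. Independently, the offer of firm $i$ is nonexceptional and has quality above $Lz$ with probability at least $1-e_i-F(Lz)\to1$. By ($*$), the same consumers then strictly prefer $(0,P)$ to that offer too. Thus $\Dl(P)$ is bounded away from zero, contradicting the second claim.
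\end{proof}

The two sides of the threshold can now be combined. By Theorem~\ref{thm:exist}, limit outcomes exist, and the result applies to all D1 equilibria.

\begin{thm}
\label{thm:main}
Let $F$ be continuous and strictly increasing on $[0,1]$, with $F(0)=0$, and satisfy \eqref{rv}. In every limit outcome, the buyers are the consumers with $v\geq c_0$, and almost surely
\begin{enumerate}[(a)]
\item a buyer with $\theta(v)<\theta^*$ gets quality $0$ at price $c_0$;
\item a buyer with $\theta(v)>\theta^*$ gets a quality $q>0$ at a price strictly above $c(q)$.
\end{enumerate}
Along any sequence of separating equilibria with $n\to\infty$, industry profit tends to zero if $\thh<\theta^*$, and has a positive lower limit if $\thh>\theta^*$.
\end{thm}
\begin{proof}
The set of buyers is given by Lemma~\ref{lem:schedule}(d). If positive qualities are traded, then their buyers have $\theta(v)\geq p'(0)\geq\theta^*$ by Lemma~\ref{lem:schedule}(a) and (c). Together with $p(0)=c_0$, this proves (a).

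For $t>\theta^*$, the set $\{\theta(v)>t,\ q<\delta\}$ is open, so its mass under $\rho$ is at most the lower limit of its mass under $\rho_n$. Lemma~\ref{lem:nobunch} gives $\rho(\theta(v)>t,\ q=0)=0$. Let $t\downarrow\theta^*$. Almost all positive qualities traded lie in $(0,\hat q)$, where $p>c$, which proves (b).

If $\thh>\theta^*$, then the buyers in (b) have positive mass. The statements about profit follow because every subsequence has a further subsequence that converges to a limit outcome.
\end{proof}

Buyers with $\kappa<\theta(v)<\theta^*$ would get a positive quality if it were observable (Proposition~\ref{prop:public}), but get none when it must be signalled. When quality survives, its price starts at the threshold slope, unless all buyers are willing to pay more.

\begin{thm}
\label{thm:shape}
Under the assumptions of Theorem~\ref{thm:main}, let $\thh>\theta^*$. In every limit outcome, $\hat q>0$,
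\[
p(0)=c_0,\qquad p'(0)=\max\{\theta^*,\theta(c_0)\},
\]
and on $(0,\hat q)$ the price $p$ and the sales density $X$ solve
\begin{align}
\label{system}
p'(q)=\theta\left(G^{-1}\Big(1-\int_q^1X\,dF\Big)\right),\qquad\frac{X'(q)}{X(q)}=-\frac{p'(q)}{p(q)-c(q)}.
\end{align}
In particular, if $\theta(c_0)\leq\theta^*$, then $\big(p(q)-c(q)\big)/\big(p(q)-p(0)\big)\to1/\alpha$ as $q\downarrow0$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:main}(b) gives $\hat q>0$, and Lemma~\ref{lem:schedule} gives $\max\{\theta^*,\theta(c_0)\}\leq p'(0)\leq\thh$. If the first inequality were strict, then by continuity a positive mass of buyers would have $\theta^*<\theta(v)<p'(0)$. They would choose quality zero, contrary to Theorem~\ref{thm:main}(b).

For $q\in(0,\hat q)$, define $v_q\in(c_0,\vh)$ by $1-G(v_q)=\int_q^1X\,dF$. Buyers of qualities below $q$ have mass $G(v_q)-G(c_0)$ and premia at most the left derivative of $p$ at $q$. Buyers of qualities above $q$ have mass $1-G(v_q)$ and premia at least the right derivative. By continuity of $\theta$, it follows that $p'(q+)\leq\theta(v_q)\leq p'(q-)$. Convexity makes these equal, which is the first equation. The second follows by differentiating $X=V/(p-c)$. The last claim is the identity $1-\kappa/\theta^*=1/\alpha$.
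\end{proof}

\subsubsection{Constant quality premium}

Suppose that $\theta(v)=\nu$ for all $v$. If $\nu<\theta^*$, then trade collapses. If $\nu>\theta^*$, then Theorem~\ref{thm:shape} gives $p(q)=c_0+\nu q$ on $[0,\hat q]$. By Lemma~\ref{lem:schedule}(b), $\hat q$ is the first positive quality at which this line meets $c$, or $1$ if there is none. No sales occur at quality zero, so $X$ is determined by \eqref{system} and $\int X\,dF=1-G(c_0)$. The distribution of traded qualities and prices thus has the same limit along every sequence of separating equilibria. Buyers are no better off than with the worst product at cost, so the firms keep the entire gain from quality.

For example, let $c(q)=c_0+\kappa q$ and $F(q)=q^\alpha$, with $\nu>\theta^*$. Then $X(q)$ is proportional to $q^{-\nu/(\nu-\kappa)}$. Traded quality has the limiting cdf $q^a$ and industry profit tends to $(1-G(c_0))(\nu-\kappa)a/(a+1)$, where
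\[
a:=\alpha-\frac{\nu}{\nu-\kappa}>0.
\]
If quality is worth twice its cost, then the market collapses for $\alpha<2$, while for $\alpha=3$ traded quality is uniform on $[0,1]$.

\subsubsection{Comparison to a minimum quality standard}

A standard $\underline q>0$ may work in two ways. The $n$ firms may draw from $F$ conditional on $q\geq\underline q$, or firms below the standard may upgrade to quality $\underline q$ and cost $c(\underline q)$. Each improves the distribution of quality. The next result holds for both.

\begin{cor}
\label{cor:standard}
Under the assumptions of Theorem~\ref{thm:main}, let $\thh>\theta^*$ and let $F$ have a positive, finite derivative on $(0,1)$. For every small enough $\underline q>0$, the following holds for all large enough $n$. Average traded quality, industry profit and total surplus are strictly lower in every separating equilibrium with the standard than in every separating equilibrium without it. If $\theta$ is strictly increasing, then so is consumer surplus.
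\end{cor}
\begin{proof}
Relabel quality as $(q-\underline q)/(1-\underline q)$, the valuation as $v+\theta(v)\underline q$, and the premium as $(1-\underline q)\theta(v)$. For small $\underline q$, the regulated market satisfies the assumptions of Section~\ref{sec:model}. Its distribution of quality has either index $\alpha=1$ or an atom at the bottom. By Theorem~\ref{thm:main} or Proposition~\ref{prop:atom}, all trade in the limit is at quality $\underline q$ and price $c(\underline q)$. Profit vanishes, and consumer surplus tends to
\[
S(\underline q):=\int\max\{0,v+\theta(v)\underline q-c(\underline q)\}\,dG(v),
\]
which is continuous in $\underline q$.

Without the standard, every limit outcome has positive average quality, positive profit, and consumer surplus at least $S(0)$. If $\theta$ is strictly increasing, then $p'(0)<\thh$ by Theorem~\ref{thm:shape}. A positive mass of buyers then get more than $v-c_0$, so consumer surplus exceeds $S(0)$. These strict inequalities hold with a uniform margin over all separating equilibria for large $n$, since otherwise a subsequence would converge to a limit outcome that violates them. The margin does not depend on $\underline q$, so it suffices to take $\underline q$ small.
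\end{proof}

\section{Conclusion}

When price is the only signal of costly quality, a large separating market cannot deliver both positive quality and competitive prices. Under the conditions of Section~\ref{sec:large}, buyers below the threshold pay cost for the worst product, and buyers above it pay a markup for a better one. The threshold depends on the distribution of quality only through the thinness of its lower tail. Models with finitely many types always fall on the side of collapse.

The two usual remedies for unobserved quality have different effects in such a market. Making quality public approaches the first best. A small minimum standard removes the rare bad products whose scarcity supports the price schedule, and can destroy trade in all higher qualities.

Some questions remain open. Theorem~\ref{thm:main} does not say what buyers exactly at the threshold receive. When quality survives, the limit is shown to be unique only for a constant premium, and \eqref{system} is otherwise a necessary condition. The results do not cover pooling equilibria that fail D1, or markets in which cost is not increasing in quality.

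\end{document}
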